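# CONVERGENCE OF THE DWINDLING FILTER LINE SEARCH METHOD BEYOND GRADIENT-RELATED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a twice continuously differentiable function with a compact level set, Chen and Sun proved that their dwindling filter line search method has a critical limit point, and that a unique limit point is second-order critical. Besides suitable negative curvature directions, they require $g_k^\top s_k\le -c_1\|g_k\|^2$ and $\|s_k\|\le c_2\|g_k\|$. For the same algorithm and functions, we prove both statements with $c_2$ replaced by a possibly unbounded sequence $b_k$ that satisfies a weighted Zoutendijk condition. This covers modified BFGS directions with no safeguard on the eigenvalues. Under a further condition, which gradient-related directions always satisfy, the uniqueness assumption is removed. The result is exact when $n\ge2$, the dwindling function $\phi$ has $\phi(\alpha)/\alpha$ nondecreasing, and $c_1,c_2$ are replaced by a nonincreasing sequence $a_k$ and a nondecreasing sequence $b_k$. In that case a critical limit point is guaranteed if and only if $\inf_k a_k>0$ and $\sum_k\phi(c/b_k^2)^n=\infty$ for all small $c>0$. If one of these series converges, the method can fail on a strictly convex quadratic.

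## 1. INTRODUCTION

The problem studied in this paper is

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a continuous gradient $g$ and a continuous Hessian $H$. The values of $f,g,H$ at an iterate $x_k$ are written $f_k,g_k,H_k$, and $\|\cdot\|$ denotes the Euclidean norm. Absolute values of vectors and inequalities between vectors are taken componentwise. A point is second-order critical if $g$ vanishes there and $H$ is positive semidefinite.

Filters go back to Fletcher and Leyffer [6]. Gould, Leyffer and Toint [7] introduced the multidimensional filter, and Gould, Sainvitu and Toint [9] applied it to (1.1) within a trust-region method. Fatemi and Mahdavi-Amiri [5] later obtained a modified filter trust-region method all of whose limit points are critical. Chen and Sun [2] combined the filter with a second-order line search in the spirit of [8]. Their filter has an envelope of width proportional to $\phi(\alpha)$, where $\alpha$ is the step-length and $\phi(\alpha)=o(\alpha)$.

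The algorithm of [2], called DFLS, uses two directions. The first is gradient-related:

$$g_k^\top s_k\le -c_1\|g_k\|^2,\qquad \|s_k\|\le c_2\|g_k\|. \tag{1.2}$$

The second is a negative curvature direction:

$$g_k^\top d_k\le0,\qquad d_k^\top H_kd_k\le0,\qquad d_k^\top H_kd_k\to0\ \Longrightarrow\ \min(0,\lambda_{\min}(H_k))\to0. \tag{1.3}$$

We read the implication in (1.3) along every subsequence. For a compact level set, Theorems 4.6 and 4.7 of [2] state that $\liminf\|g_k\|=0$, and that a unique limit point is second-order critical.

Any descent direction can be lengthened until it satisfies the first inequality of (1.2). The second inequality is then the real restriction, and it is hard to verify for quasi-Newton directions. We therefore replace (1.2) by

$$g_k^\top s_k\le -c_1\|g_k\|^2,\qquad \|s_k\|\le b_k\|g_k\|, \tag{1.4}$$

where $c_1>0$ and the numbers $b_k\ge c_1$ may be unbounded.

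For monotone line searches, Zoutendijk's argument [15], [13, §3.2] shows that $\sum b_k^{-2}=\infty$ is enough for $\liminf\|g_k\|=0$. Dai [4] and Zhang and Hager [14] allow growing directions in nonmonotone searches, and Grapiglia and Sachs [10] analyze searches with a controlled allowance for ascent. These arguments do not apply to DFLS, because a single filter step may undo the descent of arbitrarily many iterations. The analysis of [2] does not apply either, since it bounds the step-lengths along $s_k$, and hence the envelope, away from zero. To our knowledge, the case in which the envelopes of the accepted steps really tend to zero has not been analyzed.

We obtain the following results for the unchanged algorithm, assuming a compact level set, (1.3) and (1.4).

1. Both theorems of [2] hold under the weighted Zoutendijk condition (Z) of Section 3. For every $n$ and $\phi$, this condition holds if $b_k$ stays below a fixed bound on arbitrarily long runs of iterations. It also holds if the upper density of $\{k:b_k>B\}$ tends to zero as $B\to\infty$, which leads to a result for modified BFGS directions.

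2. The uniqueness of the limit point is not needed under (Z) together with condition (4.5). Both follow from (1.2).

3. If $n\ge2$, $\phi(\alpha)/\alpha$ is nondecreasing and $b_k$ is nondecreasing, then (Z) reduces to
$$\sum_k\phi(c/b_k^2)^n=\infty\quad\text{for all small }c>0, \tag{1.5}$$
and (1.5) is also necessary to guarantee a critical limit point. Moreover, for $n\ge2$ the constant $c_1$ cannot be replaced by any sequence decreasing to zero.

For example, let $n\ge2$, $\phi(\alpha)=\alpha^p$ with $p>1$, and $b_k=b_0(k+1)^\sigma$ with $\sigma\ge0$. A critical limit point is then guaranteed exactly when $\sigma\le 1/(2pn)$. Unlike Zoutendijk's exponent $1/2$, this threshold depends on the dimension.

Section 2 bounds the number of points that a dwindling filter can accept. Section 3 recalls the algorithm and introduces condition (Z). The convergence theorems are proved in Section 4 and their sharpness in Section 5. Section 6 contains closing remarks.

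## 2. THE DWINDLING FILTER

### 2.1. The acceptance rule

The following notions are taken from [2].

**Definition 2.1.** A *dwindling function* is a continuous increasing function $\phi:[0,1]\to[0,\infty)$ that vanishes only at $0$ and satisfies $\phi(\alpha)/\alpha\to0$ as $\alpha\to0^+$.

Fix such a function and a constant $\gamma\in(0,1/\sqrt n]$. A filter $\mathcal F$ is a finite list of gradients. A trial gradient $v$, obtained with step-length $\alpha$, is *acceptable* if

$$\text{for each }u\in\mathcal F\text{ there is a }j\text{ with }\quad |v_j|\le |u_j|-\gamma\phi(\alpha)\|u\|. \tag{2.1}$$

When $v$ is added, every entry $u$ with $|u_j|>|v_j|$ for all $j$ is removed. By transitivity, the filter has the following property.

**(D)** If $v$ has been added and $\mathcal F$ has not been emptied since, then $\mathcal F$ contains an entry $u$ with $|u|\le|v|$. This entry is $v$ itself or a later addition.

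### 2.2. The capacity of the filter

Area arguments are classical for two-dimensional filters with a fixed envelope; see [3, §15.5]. We need a version that allows variable widths and the removal of entries.

**Lemma 2.2.** *Let acceptable gradients $v^1,\dots,v^J$ be added in this order, with step-lengths $\alpha_1,\dots,\alpha_J\in(0,1]$, the filter not being emptied in between. If $0<\delta\le\|v^i\|\le G$ for all $i$, then*

$$\sum_{i=1}^J\phi(\alpha_i)^n\le\Big(\frac2\gamma\log\Big(1+\frac G\delta\Big)+\phi(1)\Big)^n. \tag{2.2}$$

*Proof.* Put $z^i_j=\log(\delta+|v^i_j|)$ and $\epsilon_i=\gamma\phi(\alpha_i)/2$, and let $l<i$. By (D), when $v^i$ is tested the filter contains an entry $u$ with $|u|\le|v^l|$ and $\|u\|\ge\delta$. Take the index $j$ given by (2.1). Since $\|u\|\ge(\delta+|u_j|)/2$,

$$\delta+|v^i_j|\le(1-\epsilon_i)(\delta+|u_j|)\le \exp(-\epsilon_i)\,(\delta+|v^l_j|).$$

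Thus $z^i_j+\epsilon_i\le z^l_j$, and the open cubes $z^i+(0,\epsilon_i)^n$ are pairwise disjoint. They all lie in a cube of side $\log(1+G/\delta)+\gamma\phi(1)/2$. Comparing volumes gives (2.2). $\square$

## 3. THE ALGORITHM AND THE GROWTH CONDITION

The algorithm uses the model $m_k(z)=g_k^\top z+\frac12\min(z^\top H_kz,0)$ and the Armijo test

$$f(x_k+\alpha z)-f_k\le\mu\, m_k(\alpha z). \tag{3.1}$$

**Algorithm 1** (DFLS [2], with stopping tolerance zero).

**Step 0.** Choose $x_0$, $\mu\in(0,\frac12)$, $\beta\in(0,1)$ and $\tau>0$. Set $\mathcal F=\emptyset$, $F_0=f_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose $s_k$ and $d_k$. Call the iteration *convex* if $d_k=0$. Otherwise multiply $d_k$ by $|d_k^\top H_kd_k|/\|d_k\|^3$.

**Step 3.** Go to Step 4 if $m_k(s_k)\le\tau m_k(d_k)$, and to Step 5 otherwise.

**Step 4.** Let $\alpha_k$ be the first of the numbers $\alpha=1,\beta,\beta^2,\dots$ for which one of the following occurs.

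- *Armijo step:* (3.1) holds with $z=s_k$.
- *Filter step:* (3.1) fails, the iteration is convex, $f(x_k+\alpha s_k)\le F_k$, and $g(x_k+\alpha s_k)$ is acceptable. This gradient is then added to $\mathcal F$.

Set $x_{k+1}=x_k+\alpha_ks_k$ and $F_{k+1}=F_k$. Increase $k$ and return to Step 1.

**Step 5.** If (3.1) fails for $z=d_k$ and $\alpha=1$, let $\alpha_k$ be the first of $\beta,\beta^2,\dots$ that satisfies it. Otherwise take a step-length $\alpha_k\ge1$ that satisfies it. Set $x_{k+1}=x_k+\alpha_kd_k$, $F_{k+1}=f_{k+1}$ and $\mathcal F=\emptyset$. Increase $k$ and return to Step 1.

From now on $d_k$ denotes the scaled direction, and (1.3) refers to it. The rule for choosing $\alpha_k\ge1$ in Step 5 plays no role below.

To state the growth condition, define

$$\psi(t)=t^2\min_{t\le\alpha\le1}\frac{\phi(\alpha)^n}{\alpha^2},\qquad 0<t\le1. \tag{3.2}$$

Then $0<\psi(t)\le\phi(1)^nt^2$, and $\psi(t)/t^2$ is nondecreasing. If $n\ge2$ and $\phi(\alpha)/\alpha$ is nondecreasing, then $\psi=\phi^n$.

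For $0<c\le c_1^2$ and $b\ge c_1$, put $\omega_c(b)=b^2\psi(c/b^2)$. This is a nonincreasing function of $b$. Let $\mathcal W(c)$ be the set of finitely supported sequences $w$ with $0\le w_k\le\omega_c(b_k)$ for all $k$, and let

$$V(w)=w_0+\sum_{k\ge0}\max(w_{k+1}-w_k,0).$$

**Definition 3.1.** The sequence $\{b_k\}$ satisfies the *weighted Zoutendijk condition* if

$$\sup_{w\in\mathcal W(c)}\ \frac{\sum_kw_kb_k^{-2}}{1+V(w)}=\infty\qquad\text{for every }c\in(0,c_1^2]. \tag{Z}$$

The number $\omega_c(b_k)$ will measure how much filter capacity a unit of ascent uses up at iteration $k$. The next lemma gives three cases in which (Z) is easy to check. The last two contain (1.2).

**Lemma 3.2.** *Each of the following implies (Z).*

*(a) The sequence $b_k$ is nondecreasing, and $\sum_k\psi(c/b_k^2)=\infty$ for every $c\in(0,c_1^2]$.*

*(b) For some $B$, there are arbitrarily long runs of consecutive indices with $b_k\le B$.*

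*(c) The upper density $\varrho(B)=\limsup_{N\to\infty}N^{-1}\#\{k<N:b_k>B\}$ tends to zero as $B\to\infty$.*

*Conversely, (Z) always implies that the series in (a) diverge, and that $\sum_kb_k^{-4}=\infty$.*

*Proof.* In each case the weights not specified are zero.

(a) Take $w_k=\omega_c(b_k)$ for $k<N$. Then $V(w)=\omega_c(b_0)$, and the numerator in (Z) is $\sum_{k<N}\psi(c/b_k^2)$.

(b) Take $w_k=\omega_c(B)$ on a run of length $N$. Then $V(w)=\omega_c(B)$, and the numerator is at least $N\omega_c(B)/B^2$.

(c) Fix $B_0$ with $\varrho(B_0)<\frac12$, and let $B\ge B_0$. Take $w_k=\omega_c(B)$ when $k<N$ and $b_k\le B$. For large $N$ the numerator is at least $N\omega_c(B)/(2B_0^2)$, while

$$V(w)\le\omega_c(B)\big(1+\#\{k<N:b_k>B\}\big).$$

Letting $N\to\infty$ shows that the supremum is at least $1/(2B_0^2\varrho(B))$, with $1/0=\infty$. Now let $B\to\infty$.

The converse follows from $w_kb_k^{-2}\le\psi(c/b_k^2)\le c^2\phi(1)^nb_k^{-4}$. $\square$

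## 4. CONVERGENCE ANALYSIS

The assumption on the objective function is the one made in [2].

**Assumption 4.1.** *The function $f$ is of class $C^2$ on $\mathbb R^n$, and $\Omega=\{x:f(x)\le f_0\}$ is compact.*

Throughout this section the directions satisfy (1.3) and (1.4). As in [2], we treat the case of infinitely many iterations, so $g_k\ne0$ for all $k$.

By induction, $f_k\le F_k$ and $F_{k+1}\le F_k$. Hence all iterates lie in $\Omega$. Let $\mathcal B$ be a closed ball containing every point $x+t(y-x)$ with $x,y\in\Omega$ and $0\le t\le1/\beta$. Choose $M>0$ with $\|H\|\le M$ on $\mathcal B$, and put

$$G=\max_\Omega\|g\|,\qquad c_*=\min\Big(c_1^2,\frac{\beta c_1}{2M}\Big).$$

We write $\mathcal K_d$ for the set of iterations that execute Step 5, and $\mathcal K_f$ for the set of filter steps.

We start with the negative curvature steps. The following fact is contained in the proof of [2, Theorem 4.2]. We include an argument to make clear that no bound on $\|s_k\|$ is involved.

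**Lemma 4.2.** *Under Assumption 4.1, if $\mathcal K_d$ is infinite, then $m_k(d_k)\to0$ and $g_k\to0$ along $\mathcal K_d$.*

*Proof.* For $k\in\mathcal K_d$ we have $F_k-F_{k+1}\ge f_k-f_{k+1}\ge\mu|m_k(\alpha_kd_k)|$. Hence $m_k(\alpha_kd_k)\to0$ along $\mathcal K_d$.

Assume that $|m_k(d_k)|\ge\eta>0$ for infinitely many $k\in\mathcal K_d$. Both terms of $m_k(d_k)$ are nonpositive, so $|m_k(\alpha d_k)|\ge\min(\alpha,\alpha^2)\eta$ for these $k$. The scaling gives $\|d_k\|\le M$, and $H$ is uniformly continuous on bounded sets. Therefore

$$f(x_k+\alpha d_k)-f_k=m_k(\alpha d_k)+o(\alpha^2)$$

uniformly in $k$. It follows that, for these $k$, (3.1) holds for all $\alpha$ up to some fixed $\bar\alpha\in(0,1]$. Then $\alpha_k\ge\beta\bar\alpha$ and $|m_k(\alpha_kd_k)|\ge(\beta\bar\alpha)^2\eta$, which is a contradiction.

Finally, $c_1\|g_k\|^2\le|m_k(s_k)|<\tau|m_k(d_k)|$ on $\mathcal K_d$. $\square$

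Next we estimate the steps along $s_k$.

**Lemma 4.3.** *Under Assumption 4.1, every $k\notin\mathcal K_d$ satisfies $\alpha_k\ge c_*/b_k^2$ and*

$$\mu c_*\frac{|g_k^\top s_k|}{b_k^2}\le f_k-f_{k+1}+\begin{cases}\frac12MG^2\alpha_k^2b_k^2,&k\in\mathcal K_f,\\ 0,&k\notin\mathcal K_f.\end{cases} \tag{4.1}$$

*Proof.* If $x_k+\alpha s_k\in\mathcal B$, then

$$f(x_k+\alpha s_k)-f_k\le\alpha g_k^\top s_k+\tfrac12M\alpha^2\|s_k\|^2. \tag{4.2}$$

Also $m_k(\alpha s_k)\ge\alpha g_k^\top s_k-\frac12M\alpha^2\|s_k\|^2$. If (3.1) fails at such an $\alpha$, we obtain $\frac12(1+\mu)M\alpha\|s_k\|^2>(1-\mu)|g_k^\top s_k|$, and so

$$\alpha>\frac{|g_k^\top s_k|}{2M\|s_k\|^2}\ge\frac{c_1}{2Mb_k^2}. \tag{4.3}$$

If $\alpha_k<1$, then (3.1) failed at the point $x_k+(x_{k+1}-x_k)/\beta\in\mathcal B$, and (4.3) gives $\alpha_k\ge c_*/b_k^2$. If $\alpha_k=1$, the same bound follows from $b_k\ge c_1$.

For an Armijo step, $f_k-f_{k+1}\ge\mu\alpha_k|g_k^\top s_k|$. For a filter step, apply (4.2) with $\alpha=\alpha_k$ and use $\|s_k\|\le Gb_k$. In both cases (4.1) follows. $\square$

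The ascent terms in (4.1) need not be summable. After weighting, however, Lemma 2.2 controls their sum.

**Lemma 4.4.** *Let Assumption 4.1 be satisfied and let $\mathcal K_d$ be finite. Put $\delta_N=\min_{k\le N}\|g_k\|$. There is a constant $C$ such that, for every $N$ and every $w\in\mathcal W(c_*)$ that vanishes for $k\ge N$,*

$$\sum_kw_k\frac{|g_k^\top s_k|}{b_k^2}\le C\Big(1+V(w)+\log^n\Big(1+\frac G{\delta_N}\Big)\Big). \tag{4.4}$$

*Proof.* Let $k\in\mathcal K_f$. Since $c_*/b_k^2\le\alpha_k\le1$, definition (3.2) gives

$$w_k\alpha_k^2b_k^2\le\alpha_k^2b_k^4\,\psi(c_*/b_k^2)\le c_*^2\,\phi(\alpha_k)^n.$$

Multiply (4.1) by $w_k$ and sum. Each of the finitely many $k\in\mathcal K_d$ has $f_k-f_{k+1}\ge0$, and its term on the left of (4.4) is bounded independently of $w$. Thus, with a constant $C_0$,

$$\mu c_*\sum_kw_k\frac{|g_k^\top s_k|}{b_k^2}\le C_0+\sum_kw_k(f_k-f_{k+1})+\tfrac12MG^2c_*^2\sum_{k\in\mathcal K_f,\ k<N}\phi(\alpha_k)^n.$$

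Let $f_*=\min_\Omega f$ and $w_{-1}=0$. Summation by parts yields

$$\sum_kw_k(f_k-f_{k+1})=\sum_k(w_k-w_{k-1})(f_k-f_*)\le(f_0-f_*)V(w).$$

Only finitely many filter steps precede an element of $\mathcal K_d$. Lemma 2.2, with $\delta=\delta_N$, bounds the sum of $\phi(\alpha_k)^n$ over the others. $\square$

The first-order result now follows.

**Theorem 4.5.** *If Assumption 4.1, (1.3), (1.4) and (Z) are satisfied, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise $\|g_k\|\ge\epsilon>0$ for all $k$, and $\mathcal K_d$ is finite by Lemma 4.2. In (4.4) we have $|g_k^\top s_k|\ge c_1\epsilon^2$ and $\delta_N\ge\epsilon$. Hence $\sum_kw_kb_k^{-2}\le C'(1+V(w))$ for all $w\in\mathcal W(c_*)$, contrary to (Z). $\square$

The second-order analysis has a new difficulty. When $b_k$ is unbounded, $m_k(s_k)$ need not be small near a critical point, so Step 3 may select $s_k$ arbitrarily close to a saddle point. The next lemma shows that this forces a lower bound on the gradient.

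**Lemma 4.6.** *Under Assumption 4.1, if no limit point is second-order critical, then $\mathcal K_d$ is finite, and there is an $\eta>0$ such that for all $k$*

$$\|g_k\|+|m_k(d_k)|\ge\eta,\qquad |m_k(s_k)|\ge\eta,\qquad b_k\|g_k\|\ge\eta.$$

*Proof.* The three quantities are positive, so it suffices to consider large $k$. If the first tended to zero along a subsequence, then so would $g_k$ and $d_k^\top H_kd_k$. By (1.3), any limit point of that subsequence would be second-order critical. This proves the first bound, and Lemma 4.2 then shows that $\mathcal K_d$ is finite.

For $k\notin\mathcal K_d$ we have $|m_k(s_k)|\ge\max(c_1\|g_k\|^2,\tau|m_k(d_k)|)$, which gives the second bound. Since $|m_k(s_k)|\le G\|s_k\|+\frac12M\|s_k\|^2$, the norms $\|s_k\|$ are bounded away from zero. The third bound follows from (1.4). $\square$

We shall also use the condition

$$m_k(s_k)\to0\ \text{ along every subsequence on which }\ g_k\to0. \tag{4.5}$$

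It is automatic under (1.2), because then $|m_k(s_k)|\le(c_2+\frac12Mc_2^2)\|g_k\|^2$.

**Theorem 4.7.** *Let Assumption 4.1, (1.3), (1.4) and (Z) be satisfied.*

*(i) If $g_k\to0$, then some limit point is second-order critical. In particular, a unique limit point is second-order critical.*

*(ii) If (4.5) holds, then there is a critical limit point, and every critical limit point is second-order critical.*

*Proof.* (i) Assume that no limit point is second-order critical. By Lemma 4.6 and $g_k\to0$, all large $k$ satisfy $k\notin\mathcal K_d$ and $d_k\ne0$. Such iterations are not convex, so they are Armijo steps. From (4.1) and Lemma 4.6,

$$f_k-f_{k+1}\ge\mu c_*c_1\frac{\|g_k\|^2}{b_k^2}\ge\frac{\mu c_*c_1\eta^2}{b_k^4}.$$

Hence $\sum b_k^{-4}<\infty$, which contradicts Lemma 3.2. If the limit point is unique, then the bounded sequence $\{x_k\}$ converges, and $g_k\to0$ by Theorem 4.5.

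(ii) A critical limit point exists by Theorem 4.5. Take any subsequence converging to a critical point. For its indices outside $\mathcal K_d$ we have $|m_k(d_k)|\le|m_k(s_k)|/\tau\to0$, and for its indices in $\mathcal K_d$ we apply Lemma 4.2. Thus $d_k^\top H_kd_k\to0$ along the subsequence, and (1.3) completes the proof. $\square$

If (1.2) holds and the iterates converge, the proof of (ii) uses (1.3) only for the full sequence. Theorems 4.6 and 4.7 of [2] are therefore special cases, whichever way (1.3) is read.

Under a somewhat stronger growth condition, neither $g_k\to0$ nor (4.5) is needed.

**Theorem 4.8.** *Let Assumption 4.1, (1.3) and (1.4) be satisfied, with $b_k$ nondecreasing. Put $\chi_k=b_k^{-2}$. If $s_k^\top H_ks_k\ge-c_3|g_k^\top s_k|$ for some constant $c_3\ge0$ and all $k$, one may put $\chi_k=1$ instead. If*

$$\sup_N\ \frac{\sum_{k<N}\chi_k\,\psi(c/b_k^2)}{\log^n(2+b_N)}=\infty\qquad\text{for every }c\in(0,c_1^2], \tag{4.6}$$

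*then some limit point is second-order critical.*

*Proof.* Otherwise Lemma 4.6 applies. It gives $\delta_N\ge\eta/b_N$ and $|g_k^\top s_k|\ge c_1\eta^2b_k^{-2}$. Under the additional curvature condition it also gives $(1+c_3/2)|g_k^\top s_k|\ge|m_k(s_k)|\ge\eta$. In either case $|g_k^\top s_k|\ge\eta'\chi_k$ for some $\eta'>0$.

Apply Lemma 4.4 with $w_k=\omega_{c_*}(b_k)$ for $k<N$. Since $V(w)=\omega_{c_*}(b_0)$, the quotient in (4.6) is bounded for $c=c_*$. This is a contradiction. $\square$

For $n\ge2$, $\phi(\alpha)=\alpha^p$ and $b_k=b_0(k+1)^\sigma$, condition (4.6) holds if $\sigma<1/(2pn+2)$. With $\chi_k=1$ it holds if $\sigma<1/(2pn)$.

We end the section with an application to quasi-Newton directions. Starting from a symmetric positive definite $B_0$, put

$$z_k=-B_k^{-1}g_k,\qquad s_k=\max\Big(1,\frac{c_1\|g_k\|^2}{|g_k^\top z_k|}\Big)z_k. \tag{4.7}$$

After Step 5, leave $B_k$ unchanged. After Step 4, apply the BFGS update with the pair

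$$h_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k+\zeta_kh_k.$$

Here $\zeta_k\ge0$ is the least number for which $y_k^\top h_k\ge c_4\|h_k\|^2$, and $c_4>0$ is fixed. Shifts of this kind are due to Li and Fukushima [12]. No bound on $B_k$ or $B_k^{-1}$ is imposed.

**Corollary 4.9.** *Under Assumption 4.1 and (1.3), Algorithm 1 with the directions (4.7) satisfies $\liminf\|g_k\|=0$, and a unique limit point is second-order critical.*

*Proof.* If $\mathcal K_d$ is infinite, Lemma 4.2 and (1.3) give a second-order critical limit point. So let $\mathcal K_d$ be finite.

We use the following theorem of Byrd and Nocedal [1, Theorem 2.1]. Suppose that, in a sequence of BFGS updates of a positive definite matrix, $y_k^\top h_k/\|h_k\|^2$ has a positive lower bound and $\|y_k\|^2/y_k^\top h_k$ is bounded. Then for each $\rho\in(0,1)$ there is a $\kappa>0$ such that, for all $N$, at least $\rho N$ of the first $N$ updates satisfy

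$$h_k^\top B_kh_k\ge\kappa\|h_k\|\|B_kh_k\|,\qquad\|B_kh_k\|\ge\kappa\|h_k\|.$$

The theorem applies because $\|y_k\|\le(2M+c_4)\|h_k\|$. As $h_k$ is a positive multiple of $z_k$, these two inequalities give $\|s_k\|/\|g_k\|\le\max(1,c_1)/\kappa$. Hence $b_k=\|s_k\|/\|g_k\|$ satisfies Lemma 3.2(c), and Theorems 4.5 and 4.7 apply. $\square$

## 5. SHARPNESS OF THE GROWTH CONDITION

We now let both constants of (1.2) vary:

$$g_k^\top s_k\le-a_k\|g_k\|^2,\qquad\|s_k\|\le b_k\|g_k\|. \tag{5.1}$$

Fix $n$, $\phi$ and the parameters $\gamma,\mu,\beta,\tau$. By a *run* we mean an infinite sequence generated by Algorithm 1, for some $f$ and $x_0$ satisfying Assumption 4.1, with directions satisfying (1.3) and (5.1).

**Theorem 5.1.** *Let $n\ge2$ and let $\phi(\alpha)/\alpha$ be nondecreasing. Let $a_k$ be nonincreasing and $b_k$ nondecreasing, with $0<a_k\le b_k$. The following are equivalent.*

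*(a) $\inf_ka_k>0$, and $\sum_k\phi(c/b_k^2)^n=\infty$ for every $c\in(0,b_0^2]$.*

*(b) Every run has a critical limit point.*

*(c) Every run satisfying (4.5) has a second-order critical limit point.*

*Proof.* Here $\psi=\phi^n$. Thus (a) implies (b) and (c), by Lemma 3.2(a) and Theorems 4.5 and 4.7 with $c_1=\inf a_k$.

If (a) fails, then Proposition 5.2 below, or Proposition 5.3 with $c_1=a_0$, gives a run with $\inf\|g_k\|>0$. This run has no critical limit point and satisfies (4.5) vacuously. So (b) and (c) both fail. $\square$

### 5.1. The descent constant

**Proposition 5.2.** *Let $n\ge2$ and let $a_k>0$ be nonincreasing with limit zero. There is a run with $s_k=-a_kg_k$ and $\|g_k\|=1$ for all $k$.*

*Proof.* Put $\lambda_k=(4a_k/\tau)^{1/3}$. Choose integers $l_k\ge1$ so that the numbers $t_k=\beta^{l_k}\lambda_k$ satisfy $t_{k+1}\le(1-\beta)t_k$. Define

$$\xi_k=\sum_{i<k}t_i,\qquad A_k=\frac{\mu\lambda_kt_k^2}{2\beta},\qquad\rho=\min\big(\tfrac13,\sqrt\mu\big).$$

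Then $\xi_k$ has a finite limit $\xi_\infty$, and $A_{k+1}\le(1-\beta)A_k$.

Let $\theta:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Set

$$h(\xi)=\max(0,|\xi|-\xi_\infty)^3+\sum_k\theta\Big(\frac{\xi-\xi_k}{\rho t_k}\Big)\Big(A_k-\frac{\lambda_k}2(\xi-\xi_k)^2\Big).$$

The terms of the series are nonnegative and have disjoint supports. The $k$-th term has $C^2$ norm $O(\lambda_k)$, which tends to zero. Hence $h$ is a nonnegative coercive $C^2$ function with $h(\xi_k)=A_k$, $h'(\xi_k)=0$ and $h''(\xi_k)=-\lambda_k$.

Take $f(\xi,y)=h(\xi)+\frac12\|y\|^2$ on $\mathbb R\times\mathbb R^{n-1}$, and a unit vector $y_0$. At $x_k=(\xi_k,y_0)$ we have $g_k=(0,y_0)$. The direction $d_k=(\lambda_k,0)$ is unchanged by the scaling in Step 2. It satisfies (1.3), because $\lambda_{\min}(H_k)=-\lambda_k\to0$. Since $m_k(s_k)=-a_k>-2a_k=\tau m_k(d_k)$, Step 5 is executed.

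With $t=\alpha\lambda_k$, the test (3.1) reads

$$h(\xi_k+t)\le A_k-\tfrac12\mu\lambda_kt^2.$$

For $t\ge t_k/\beta$ the right side is negative, so the test fails. For $t=t_k$ it is the inequality $A_{k+1}\le(1-\beta)A_k$. The next iterate is therefore $(\xi_{k+1},y_0)$. $\square$

### 5.2. The length bound

**Proposition 5.3.** *Let $n\ge2$, let $\phi$ be any dwindling function, and let $b_k\ge c_1$ be nondecreasing. Assume that $\sum_k\phi(c_0/b_k^2)^n<\infty$ for some $c_0\in(0,b_0^2]$. Then there are a strictly convex quadratic $f$, a point $x_0$ and directions satisfying (1.4), with $d_k=0$, for which Algorithm 1 gives $\inf_k\|g_k\|>0$.*

In the construction, the gradients pass through a fine grid on the nonnegative part of a level surface and then move to a slightly lower surface. Each completed grid makes the filter reject the long trial steps taken on the next one. A grid of mesh $1/N$ lasts about $N^{n-1}$ iterations and lowers the level by only $1/N$, which accounts for the exponent $n$.

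*Proof.* **Part 1: the objective and the constants.** Let $e=(1,\dots,1)^\top$, $S=I+ee^\top$ and $\|v\|_S=(v^\top Sv)^{1/2}$, so that $\|v\|\le\|v\|_S\le\sqrt{n+1}\,\|v\|$. For a large integer $J$, put

$$\epsilon=\phi(\beta^J),\qquad\Lambda=\frac{(n+1)(2-\epsilon)}{c_1\beta^J},\qquad f(x)=\frac\Lambda2x^\top S^{-1}x.$$

Then $x=Sg/\Lambda$ and $f=\|g\|_S^2/(2\Lambda)$, so it is enough to prescribe the gradients. With $d_k=0$, condition (1.3) holds, every iteration is convex and executes Step 4, and $F_k=f_0$. As $J\to\infty$, we have $\epsilon\to0$ and $\Lambda\to\infty$. The constants implied by $O(\cdot)$ below do not depend on $J$, $k$ or the index $\nu$.

Let $\Delta=\{q\ge0:e^\top q=1\}$ and $\Gamma(r,q)=rq/\|q\|_S$. The map $\Gamma$ is smooth on $[\frac12,1]\times\Delta$ and has the smooth inverse $v\mapsto(\|v\|_S,v/e^\top v)$. So there is an $L=L(n)$ such that $z=\Gamma(r,q)-\Gamma(r',q')$ satisfies

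$$L^{-1}\big(|r-r'|+\|q-q'\|_\infty\big)\le\|z\|\le\|z\|_S\le L\big(|r-r'|+\|q-q'\|_\infty\big). \tag{5.2}$$

Put

$$K=\max\Big(\frac{2L^2}{c_1},\frac{8(n+1)Lc_1}\beta\Big),\qquad T_\nu=\min\{k:b_k\ge K2^\nu\}.$$

Each $T_\nu$ is finite, since the hypothesis forces $b_k\to\infty$. Fix an integer $\nu_0$ with $2^{-\nu_0}\le1/(2n)$, and an even integer $k_0\ge\max(2,T_{\nu_0})$. None of $L,K,T_\nu,\nu_0,k_0$ depends on $J$.

For $\nu\ge\nu_0$, let $\phi_\nu=\phi(K4^{-\nu}/\Lambda)$, and let $N_\nu$ be the largest multiple of $n$ not exceeding $1/(9nL\phi_\nu)$. The sequence $N_\nu$ is nondecreasing. Since $\phi(\alpha)=O(\alpha)$, for large $J$ we have

$$9nL\phi_\nu\le\frac1{N_\nu}\le18nL\phi_\nu=O(4^{-\nu}/\Lambda). \tag{5.3}$$

In particular, we may assume that $1/N_\nu\le2^{-\nu}/8$.

**Part 2: a tour of the simplex.** Fix $\nu$, write $N=N_\nu$, and let $\Delta_N=\Delta\cap N^{-1}\mathbb Z^n$. This grid contains $e/n$ and has at least $N^{n-1}/(n-1)!$ points. Joining points that differ by $(e_i-e_j)/N$, where the $e_i$ are the coordinate vectors, makes it a connected graph.

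The vertices of any finite connected graph with at least three vertices have a cyclic order in which consecutive vertices are at graph distance at most three [11]. Let $q^1=e/n,q^2,\dots,q^P$ be such an order of $\Delta_N$.

Put $\ell=(\lfloor2^{-\nu}N\rfloor+\frac13)/N$. Then $|\ell-2^{-\nu}|\le1/N$ and $\ell\le1/n$. For $q\in\Delta_N$, choose a largest coordinate $i$ and set

$$\tilde q=q+\ell(e_{i+1}-e_i)\in\Delta,$$

with indices taken modulo $n$. The $i$-th coordinate of $N\tilde q$ is the only one with fractional part $\frac23$. Hence $\tilde q\notin\Delta_N$, and $\tilde q$ determines $q$.

The *tour of order $\nu$* is the list $q^1,\tilde q^1,\dots,q^P,\tilde q^P$. It has two properties.

- Its points are distinct elements of $(3N)^{-1}\mathbb Z^n$, so any two are at least $1/(3N)$ apart in the maximum norm.
- In the same norm, the distance between consecutive points, and from the last point to $e/n$, differs from $2^{-\nu}$ by at most $4/N$.

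**Part 3: the prescribed gradients.** For $k\le k_0$, put $g_k=(-(1-\epsilon))^ke/\|e\|_S$. From index $k_0$ on, the sequence consists of consecutive *layers*. A layer of order $\nu$ and radius $r$ lists the vectors $\Gamma(r,q)$ as $q$ runs through the tour of order $\nu$. The layer after it has radius $r-1/N_\nu$.

The first layer has order $\nu_0$ and radius $(1-\epsilon)^{k_0}$, and it starts with $g_{k_0}$. The layer following one of order $\nu$ has order $\nu+1$ if its first index is at least $T_{\nu+1}$, and order $\nu$ otherwise. Thus every index $k$ in a layer of order $\nu$ satisfies $k\ge T_\nu$, and so

$$b_k\ge K2^\nu. \tag{5.4}$$

There are at most $1+(n-1)!\,(T_{\nu+1}-T_\nu)N_\nu^{1-n}$ layers of order $\nu$. For $T_\nu\le k<T_{\nu+1}$ we have $4^{-\nu}<4K^2/b_k^2$. By (5.3), the total loss of radius from the initial value $1$ is therefore at most

$$k_0\epsilon+\sum_{\nu\ge\nu_0}\frac1{N_\nu}+(n-1)!\sum_{\nu\ge\nu_0}\frac{T_{\nu+1}-T_\nu}{N_\nu^n}=O\Big(\epsilon+\frac1\Lambda+\sum_k\phi\Big(\frac{4K^3}{\Lambda b_k^2}\Big)^n\Big).$$

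By the hypothesis and dominated convergence, this tends to zero as $J\to\infty$. Hence $\frac12\le\|g_k\|_S\le1$ for all $k$ when $J$ is large.

It remains to show, by induction on $k$, that the algorithm produces each $g_{k+1}$ by a filter step along a direction satisfying (1.4).

**Part 4: the iterations $k<k_0$.** Take $s_k=-c_1g_k$. Since $Se=(n+1)e$, the step-length $\beta^i$ multiplies the gradient by $1-(2-\epsilon)\beta^{i-J}$.

For $i<J$ this factor has modulus at least $(2-\epsilon)/\beta-1$, which exceeds $(1-\epsilon)^{-k_0}$ for large $J$. The trial value is then larger than $f_0$, and the point is rejected.

For $i=J$, the test (3.1) is equivalent to $\epsilon\ge2\mu$, so it fails for large $J$. Relative to any filter entry $u$, each coordinate of the trial gradient is smaller in modulus by at least $\epsilon\|u\|/\sqrt n\ge\gamma\phi(\beta^J)\|u\|$. Thus a filter step is taken, and the previous entry is removed. After these iterations $\mathcal F=\{g_{k_0}\}$.

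**Part 5: the directions for $k\ge k_0$.** Let $g_k$ lie in a layer of order $\nu$ and radius $r$. Put

$$v=g_{k+1}-g_k,\qquad D=\|g_k\|_S^2-\|g_{k+1}\|_S^2,\qquad\kappa=\min\Big(\mu,\frac{1-\beta}2\Big).$$

By Part 2, (5.2) and (5.3), for large $J$,

$$\frac{2^{-\nu}}{2L}\le\|v\|_S\le2L\,2^{-\nu},\qquad0\le D\le\frac2{N_\nu}\le\kappa\|v\|_S^2. \tag{5.5}$$

Let $\alpha_k$ be the largest power of $\beta$ not exceeding $\|v\|_S^2/(2c_1\Lambda)$, and let $s_k=Sv/(\Lambda\alpha_k)$. Then $\alpha_k\le K4^{-\nu}/\Lambda\le1$, and the gradient at $x_k+\alpha_ks_k$ is $g_{k+1}$.

Since $-2g_k^\top Sv=\|v\|_S^2+D$,

$$-g_k^\top s_k=\frac{\|v\|_S^2+D}{2\Lambda\alpha_k}\ge c_1\ge c_1\|g_k\|^2. \tag{5.6}$$

Using $\|g_k\|\ge1/(2\sqrt{n+1})$, (5.5) and (5.4), we also get

$$\frac{\|s_k\|}{\|g_k\|}\le\frac{2(n+1)\|v\|_S}{\Lambda\alpha_k}\le\frac{4(n+1)c_1}{\beta\|v\|_S}\le K2^\nu\le b_k.$$

So (1.4) holds.

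**Part 6: the step-length $\alpha_k$ gives a filter step.** The function value falls by $D/(2\Lambda)$. By (5.6), the test (3.1) asks for a decrease of $\mu(\|v\|_S^2+D)/(2\Lambda)$, so it fails by (5.5). The new value does not exceed $F_k$.

Every filter entry is some $g_l$ with $k_0\le l\le k$. Put $z=g_{k+1}-g_l$. The two gradients either belong to the same layer or have radii differing by at least $1/N_\nu$. In both cases (5.2) gives $\|z\|\ge1/(3LN_\nu)$.

The vector $u=g_{k+1}+g_l$ is nonnegative, so all coordinates of $Su$ lie between $e^\top u$ and $2e^\top u$. Moreover,

$$z^\top Su=\|g_{k+1}\|_S^2-\|g_l\|_S^2\le0.$$

Hence the positive coordinates of $z$ sum to at most twice the total modulus of the negative ones. It follows that, for some $j$,

$$-z_j\ge\frac{\|z\|}{3n}\ge\frac1{9nLN_\nu}\ge\phi_\nu\ge\gamma\phi(\alpha_k)\|g_l\|.$$

Both gradients are nonnegative, so this is (2.1).

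**Part 7: all longer trial steps are rejected.** Their gradients have the form $y=g_k+tv$ with $t\ge1/\beta\ge1+2\kappa$. By (5.5),

$$\|y\|_S^2=r^2+t\big((t-1)\|v\|_S^2-D\big)\ge r^2+\frac{\kappa4^{-\nu}}{4L^2}. \tag{5.7}$$

The function value increases, so (3.1) fails. In the first layer $r^2\ge1-2k_0\epsilon$. There (5.7) gives $\|y\|_S>1$ for large $J$, and the trial value exceeds $F_k$.

For any later layer, let $r'$ be the radius and $\Delta_{N'}$ the grid of the preceding layer. Then $r'=r+1/N'$, and $1/N'=O(4^{-\nu}/\Lambda)$ by (5.3). Put $\bar y=|y|$ and $\hat q=\bar y/e^\top\bar y$. Since $S$ has nonnegative entries, $\|\bar y\|_S\ge\|y\|_S$.

Round every coordinate of $\hat q$, except a largest one, down to a multiple of $1/N'$, and add the remainders to that largest coordinate. This gives a point $q\in\Delta_{N'}$ with

$$q\le(1+n^2/N')\,\hat q,\qquad\|q-\hat q\|_\infty\le n/N'.$$

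As $\|q\|_S\ge1$, we obtain

$$\Gamma(r',q)\le\big(1+O(1/N')\big)\frac{r'\,\hat q}{\|\hat q\|_S}\le\frac{r+O(4^{-\nu}/\Lambda)}{\|\bar y\|_S}\,\bar y\le\bar y.$$

The last inequality follows from (5.7) for large $J$.

The vector $\Gamma(r',q)$ belongs to the preceding layer, so it has been added to the filter. By (D), the filter contains a nonzero entry $u$ with $|u|\le|y|$. Therefore $y$ violates (2.1).

All requirements on $J$ are independent of $k$ and $\nu$, and the induction is complete. $\square$

### 5.3. A rescaled envelope

The failure in Proposition 5.3 comes from evaluating $\phi$ at $\alpha$, a number that shrinks when $s_k$ is lengthened. Consider replacing $\phi(\alpha)$ in (2.1) by

$$\phi\Big(\min\Big(1,\frac{\alpha\|s_k\|^2}{|g_k^\top s_k|}\Big)\Big). \tag{5.8}$$

At each iteration this envelope is still $o(\alpha)$ as $\alpha\to0^+$.

**Proposition 5.4.** *Let Assumption 4.1, (1.3) and (1.4) be satisfied, with $\sum b_k^{-2}=\infty$. Then every infinite sequence generated by Algorithm 1 with the envelope (5.8) has a critical limit point. If (4.5) also holds, every critical limit point is second-order critical.*

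*Proof.* Lemmas 4.2 and 4.3 do not depend on the envelope. Assume that $\inf\|g_k\|>0$, so that $\mathcal K_d$ is finite. At a filter step, (3.1) fails at $\alpha_k$. By (4.3), the argument of $\phi$ in (5.8) is then at least $\min(1,1/(2M))$.

Lemma 2.2, applied with these arguments in place of the step-lengths, shows that $\mathcal K_f$ is finite. Summing (4.1) gives $\sum b_k^{-2}<\infty$, a contradiction. The last assertion is proved as in Theorem 4.7(ii). $\square$

## 6. CONCLUSION

For $C^2$ functions with a compact level set, the convergence theorems of Chen and Sun remain true when the uniform bound on $\|s_k\|/\|g_k\|$ is replaced by condition (Z). Under (4.5), and in particular for gradient-related directions, a second-order critical limit point exists without any uniqueness assumption. For $n\ge2$, nondecreasing $\phi(\alpha)/\alpha$ and monotone bounds, Theorem 5.1 determines exactly how far both constants in (1.2) can be relaxed while a critical limit point remains guaranteed.

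Three questions are not settled here.

- We do not claim that (Z) is necessary for nonmonotone sequences $b_k$.
- The iterates of Proposition 5.3 do not converge, so we do not claim that (1.5) is necessary when a unique limit point is assumed in advance.
- For $n\ge2$, $\phi(\alpha)=\alpha^p$ and $b_k=b_0(k+1)^\sigma$, with no further condition on $s_k$, the threshold for a second-order critical limit point is located only between $1/(2pn+2)$ and $1/(2pn)$.
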